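\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}

\title[Product Lyapunov functions and rearrangements]{Lyapunov functions of product form and time rearrangements of the driving process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lyapunov functions for driving--driven stochastic differential equations are often sought in the product form $V(x)U(y)$. We determine when such a function exists. We consider nonlinear systems with a one-sided growth bound, whose driving variable is an elliptic diffusion on a compact manifold, up to a feedback that vanishes at infinity. Suppose that the driven variable has dimension at least two and nondegenerate noise. Then a product Lyapunov function exists if and only if the entrance time into some ball keeps an exponential tail when an adversary may rearrange the driving path in time and perturb it slightly. The optimal rates in the two statements are equal. No perturbation is needed if the driven drift, measured in units of the noise, is uniformly Lipschitz in the driving variable. Under this Lipschitz condition we also show that any Lyapunov function can be replaced by a finite sum of products, with an arbitrarily small loss of rate. The number of terms does not depend on the dimension of the driven variable, but no fixed number suffices for all systems.
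\end{abstract}
\maketitle

\section{Introduction}

The usual way to prove that a stochastic differential equation (SDE) is geometrically ergodic is to find a Lyapunov function \cite{MT}. Chu, Jiang and Li \cite{CJL}, extending an idea of Hani, Li, Nahmod and Staffilani \cite{HLNS}, gave a general procedure for systems with a driven variable $X_t$ and a driving variable $Y_t$. Their Feynman--Kac--Lyapunov method starts from a function $V(x)$ and obtains a prefactor $U(y)$ from a Feynman--Kac equation, so that $V(x)U(y)$ is a Lyapunov function. The product form is an assumption, and $V$ has to be supplied. When the method fails, one would like to know whether $V$ was chosen badly or whether no choice can work. In this paper we ask which systems have a Lyapunov function of product form, and what can be done for those that do not.

We explain the idea for a one-way coupled system. Its generator is $\LL=\LL^X_y+\LL^Y$, where $\LL_y^X$ generates the driven dynamics with $y$ frozen. The inequality $\LL(VU)\le-\delta VU$ is the same as
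\begin{equation}\label{eq:intro}
\LL^X_yV(x)\le c(y)V(x),\qquad c=-\delta-\LL^YU/U .
\end{equation}
It bounds the growth of $V(X_t)$ by $\exp\int_0^tc(Y_s)\dd s$. This integral does not depend on the order in which $Y$ visits its states. A product Lyapunov function therefore proves more than was asked: the system must stay stable if an adversary cuts up the path of $Y$ and feeds the pieces to $X$ in the worst order.

We show that this is the only obstruction. Throughout, the driver is an elliptic diffusion on a compact manifold, the feedback of $X$ on $Y$ vanishes at infinity, and a one-sided growth bound prevents explosion.
\begin{enumerate}
\item Suppose that $X$ has dimension at least two and nondegenerate noise. Then the best rate of a product Lyapunov function equals the exponential rate at which $X$ enters large balls under the worst approximate rearrangement of the driver (Theorem \ref{thm:main}). No homogeneity or other structure is assumed. In particular, existence depends on the driver only through its invariant measure (Corollary \ref{cor:pi}). Under a Lipschitz condition on the coupling, exact rearrangements suffice (Theorem \ref{thm:exact}).
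\item Under the same Lipschitz condition, every system with a Lyapunov function has one of the form $\sum_{i=1}^kV_i(x)U_i(y)$. The number $k$ and the prefactors $U_i$ depend only on the driver, the Lipschitz constant and the rates (Theorem \ref{thm:sum}).
\item There is a one-parameter family of geometrically ergodic systems, with a common driver and Lipschitz constant, for which the least such $k$ tends to infinity (Theorem \ref{thm:rank}).
\end{enumerate}

Conditions like \eqref{eq:intro}, with $c$ negative on average, are standard \emph{sufficient} conditions for switching processes \cite{CH,NY,SX}. For linear systems they go back at least to Infante \cite{Inf}. Converse theorems for switching diffusions produce functions $W(x,y)$ of unrestricted form \cite{YY}. The closest results that we know concern other problems. Della Rossa and Tanwani \cite{DT} characterize the multiple Lyapunov function conditions for deterministic switching with an average dwell time. Chitour, Mazanti, Monmarch\'e and Sigalotti \cite{CMMS} compare random switching of linear systems with unconstrained worst-case switching. We know of no earlier characterization of the product form for nonlinear SDEs.

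Several ingredients are borrowed. The link between positive supersolutions and exit rates is the theory of the principal eigenvalue \cite{BNV}. Solving a Bellman equation by exhaustion and Harnack's inequality is standard in risk-sensitive control \cite{ABS}. Small perturbations enter our criterion as they enter deterministic converse theorems \cite{TP}. The main new step is Lemma \ref{lem:steer}, which uses the noise to join different destabilizing controls into one control with prescribed statistics, even when they push $X$ to infinity in different directions.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:one} treats a single product, and Section \ref{sec:sum} treats sums of products. Section \ref{sec:ex} contains two examples.

\section{Probability preliminaries}\label{sec:pre}

\subsection{Driving--driven systems}
We consider a diffusion $(X_t,Y_t)$ on $\R^d\times M$ with generator
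\begin{equation}\label{eq:gen}
\begin{gathered}
\LL=\LL^X_y+\LL^Y+h(x,y)\cdot\nabla_y,\\
\LL^X_y=f(x,y)\cdot\nabla_x+\tfrac12\sigma\sigma^T(x):\nabla^2_x,\qquad
\LL^Y=\tfrac12\Delta_M+g(y)\cdot\nabla_y ,
\end{gathered}
\end{equation}
where $\sigma(x)$ is a $d\times d$ matrix. Every smooth elliptic diffusion on $M$ has a generator of the form $\LL^Y$ for a suitable metric. The following assumption is in force throughout.

\begin{assumption}\label{as:1}
The coefficients of \eqref{eq:gen} are smooth, and
\begin{enumerate}
\item[(A)] $M$ is a compact connected Riemannian manifold without boundary;
\item[(B)] $\sup_y|h(x,y)|\to0$ as $|x|\to\infty$;
\item[(C)] $x\cdot f(x,y)+|\sigma(x)|^2\le C(1+|x|^2)$ for some constant $C$.
\end{enumerate}
\end{assumption}

A function $W\in C^2(\R^d\times M)$ with $\inf W>0$ is a \emph{Lyapunov function with rate} $\delta>0$ if
\[
\LL W(x,y)\le-\delta W(x,y)\quad\text{for all $y$ and all sufficiently large $|x|$.}
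\]
It is a \emph{product} if $W=V(x)U(y)$ with $V\ge1$ and $U>0$. This is the type of conclusion in \cite[Theorem 3.1]{CJL}. Any $W\ge1$ that tends to infinity and satisfies $\LL W\le-aW+b$ is a Lyapunov function with every rate $\delta<a$. Conversely, if $f$ and $\sigma$ grow at most linearly, a Lyapunov function tends to infinity automatically. Indeed $W\ge(\inf W)\,\E e^{\delta\tau}$, where $\tau$ is the entrance time into a large ball, and $\tau\to\infty$ in probability as $|x|\to\infty$.

\subsection{Controls and rearrangements}
A \emph{control} is an $M$-valued progressively measurable process $u$ on a filtered probability space with a Brownian motion $B$. It drives the equation
\[
\mathrm{d}X_t=f(X_t,u_t)\dd t+\sigma(X_t)\dd B_t ,
\]
whose solutions are global by (C). We write
\[
\tau_R=\inf\{t\ge 0:|X_t|\le R\},\qquad \ell_t(u)=\frac1t\int_0^t\delta_{u_s}\dd s .
\]
The space $\mathcal P(M)$ of probability measures is compact in the Wasserstein distance $\mathsf d$.

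Let $\tilde Y$ be the diffusion with generator $\LL^Y$, and let $\pi$ be its invariant measure. For $\eta\ge0$ define
\begin{equation}\label{eq:S}
S_t^{R,\eta}(x,y)=\sup\PP\big[\tau_R>t,\ \mathsf d(\ell_t(u),\ell_t(\tilde Y))\le\eta\big].
\end{equation}
The supremum is over all controls, on all filtered spaces, such that $X_0=x$, $\tilde Y_0=y$, and the whole path of $\tilde Y$ is $\mathcal F_0$-measurable. The adversary thus knows the driving path in advance and can react to $X$, but cannot foresee $B$. For $\eta=0$ the constraint says that $u$ is an equimeasurable rearrangement of $\tilde Y$ on $[0,t]$.

\subsection{Principal eigenvalue and large deviations}
For $c\in C(M)$ let
\[
\Lambda(c)=\lim_{t\to\infty}\frac1t\log\E_y\exp\int_0^tc(\tilde Y_s)\dd s .
\]
This functional is convex and $1$-Lipschitz in the supremum norm $\|\cdot\|$. It satisfies $\Lambda(c)\le\max c$ and $\Lambda(c+a)=\Lambda(c)+a$ for constants $a$. For smooth $c$ there is a smooth $U>0$ with $(\LL^Y+c)U=\Lambda(c)U$. We use the Donsker--Varadhan lower bound \cite{DV}: for every $y$ and every neighborhood $\OO$ of $\mu\in\mathcal P(M)$,
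\begin{equation}\label{eq:DV}
\liminf_{t\to\infty}\frac1t\log\PP_y[\ell_t(\tilde Y)\in\OO]\ge-I(\mu),\qquad I(\mu)=\sup_{c\in C(M)}[\mu(c)-\Lambda(c)].
\end{equation}

\subsection{Separation of variables}
\begin{lem}\label{lem:sep}
Let $VU$ be a product Lyapunov function with rate $\delta$, and let $0<\delta_1<\delta$. Then $c=-\delta_1-\LL^YU/U$ satisfies $\pi(c)<0$, and for some $R$
\begin{equation}\label{eq:Vc}
\LL^X_yV(x)\le c(y)V(x),\qquad |x|>R,\ y\in M .
\end{equation}
Whenever $V\ge1$ and $c\in C(M)$ satisfy \eqref{eq:Vc}, every control with $X_0=x$ satisfies
\begin{equation}\label{eq:super}
\E\big[e^{-t\,\ell_t(u)(c)};\ \tau_R>t\ \big|\ \mathcal F_0\big]\le V(x).
\end{equation}
\end{lem}
\begin{proof}
Divide the drift inequality by $VU$ and use (B) to obtain \eqref{eq:Vc}. Since $\LL^YU/U=\LL^Y\log U+\frac12|\nabla\log U|^2$, we have $\pi(c)\le-\delta_1$. Finally, $V(X_t)\exp(-\int_0^tc(u_s)\dd s)$ stopped at $\tau_R$ is a nonnegative supermartingale.
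\end{proof}

\section{Construction of product Lyapunov functions}\label{sec:one}

\subsection{Main theorem}
The converse direction needs the noise to connect the exterior of a ball.

\begin{assumption}\label{as:2}
We have $d\ge2$, and $\sigma(x)$ is invertible for every $x$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:1} holds, and let $0<\delta'<\delta$.
\begin{enumerate}
\item[(i)] If $VU$ is a product Lyapunov function with rate $\delta$, then there are $R,\eta,C>0$ such that $S^{R,\eta}_t(x,y)\le CV(x)e^{-\delta't}$ for all $x,y,t$.
\item[(ii)] Suppose that Assumption \ref{as:2} also holds, and that
\begin{equation}\label{eq:hyp}
\liminf_{t\to\infty}\frac1t\log S_t^{R,\eta}(x_0,y_0)\le-\delta
\end{equation}
for some $R,\eta>0$, some $|x_0|>R$ and some $y_0$. Then there is a product Lyapunov function with rate $\delta'$.
\end{enumerate}
\end{theorem}

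Under both assumptions, the supremum $\delta_{\rm prod}$ of the rates of product Lyapunov functions, taken to be $0$ if there is none, is therefore
\begin{equation}\label{eq:rate}
\delta_{\rm prod}=\sup_{R,\eta>0}\ \sup_{|x|>R,\ y\in M}\ \limsup_{t\to\infty}\Big(-\frac1t\log S_t^{R,\eta}(x,y)\Big).
\end{equation}

\begin{proof}[Proof of (i)]
Take $\delta_1\in(\delta',\delta)$, and take $c,R$ from Lemma \ref{lem:sep}. Choose $\eta>0$ so that $\mathsf d(\nu,\nu')\le\eta$ implies $|\nu(c)-\nu'(c)|\le\delta_1-\delta'$. By \eqref{eq:super}, the event in \eqref{eq:S} has conditional probability at most
\[
V(x)\exp\Big((\delta_1-\delta')t+\int_0^tc(\tilde Y_s)\dd s\Big).
\]
The process $U(\tilde Y_t)\exp\int_0^t(c(\tilde Y_s)+\delta_1)\dd s$ is a martingale. Taking expectations gives the claim with $C=\max U/\min U$.
\end{proof}

We now prepare the proof of (ii), under Assumptions \ref{as:1} and \ref{as:2}. Fix $R<R_1<|x_0|<R_2$ and let $K=\{R_1\le|x|\le R_2\}$. Let $m$ be the uniform probability measure on a closed ball in the interior of $K$. Fix $y_*\in M$. With the constant control $y_*$, the diffusion killed on leaving an open annulus has a continuous positive transition density, because the annulus is connected. Hence for some $\kappa\in(0,1)$
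\begin{equation}\label{eq:minor}
\PP_x[\tau_R>1,\ X_1\in\cdot\,]\ge\kappa\, m(\cdot),\qquad x\in K .
\end{equation}

Let $\mathcal U$ be the set of controls that are nonanticipating functionals of $(X_0,B)$. The driven counterpart of $\Lambda$ is
\[
H(c)=\limsup_{T\to\infty}\frac1T\log\sup_{u\in\mathcal U}\E_m\big[e^{-T\ell_T(u)(c)};\ \tau_{R_1}>T\big],\qquad c\in C(M).
\]
It is finite, since a bound like \eqref{eq:minor} holds with $\tau_{R_1}$ for $x\in\operatorname{supp}m$. It is convex by H\"older's inequality and $1$-Lipschitz, and $H(c+a)=H(c)-a$ for constants $a$.

\subsection{A Bellman equation for the driven factor}
\begin{lem}\label{lem:bellman}
If $H(c)<0$, there is $V\in C^2(\R^d)$ with $V\ge1$ and $\LL^X_yV\le c(y)V$ for all $y$ and all $|x|>R_1+1$.
\end{lem}
\begin{proof}
Put $C_0=\|c\|+1$. It suffices to find a $C^2$ solution $Z\ge0$ of
\begin{equation}\label{eq:bellman}
\max_{y\in M}\big[\LL_y^XZ-c(y)Z\big]=-1\qquad\text{in }D=\{|x|>R_1\}.
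\end{equation}
Indeed, $V=1+C_0Z$ then satisfies $\LL^X_yV-c(y)V\le-c(y)-C_0\le0$, and we modify it in $\{|x|\le R_1+1\}$.

For $n>R_2$ let $D_n=\{R_1<|x|<n\}$ and
\[
F_n(x,z,p)=\max_y\big[f(x,y)\cdot p-(c(y)+C_0)z\big]+C_0\min(z^+,n)+1 .
\]
Consider $\frac12\sigma\sigma^T:\nabla^2Z+\theta F_n(x,Z,\nabla Z)=0$ in $D_n$, with zero boundary values and $\theta\in(0,1]$. Evaluating at extrema shows that $0\le Z\le C_0n+1$. As $F_n$ grows linearly in $p$, the $W^{2,q}$ estimate and interpolation bound $Z$ in $C^{1,1/2}(\bar D_n)$, uniformly in $\theta$. The Leray--Schauder theorem \cite[Theorem 11.3]{GT} gives a solution $Z_n\in C^2(\bar D_n)$ for $\theta=1$. Its equation reads
\begin{equation}\label{eq:trunc}
\max_y\big[\LL^X_yZ_n-c(y)Z_n\big]=-1+C_0(Z_n-n)^+\ge-1 .
\end{equation}

Let $y_n(x)$ be a Borel maximizer in \eqref{eq:trunc}. An SDE with bounded measurable drift and uniformly nondegenerate Lipschitz diffusion coefficient has a strong solution \cite{Ver}. So the feedback $u_t=y_n(X_t)$, used until $X$ leaves $D_n$, defines a control in $\mathcal U$. Since $H(c)<0$, the expectations in the definition of $H$ are at most $Ce^{-aT}$ for all $T$, with $a,C>0$ independent of $n$. It\^o's formula and \eqref{eq:trunc} give
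\[
\int Z_n\dd m\le\int_0^TCe^{-as}\dd s+\|Z_n\|\,Ce^{-aT}.
\]
Letting $T\to\infty$ yields $\int Z_n\dd m\le C/a$.

By \eqref{eq:trunc}, $Z_n$ solves a linear elliptic equation with right side $-1$, drift $f(x,y_n(x))$, and a zeroth order coefficient bounded by $2C_0$. Since $D$ is connected, Harnack's inequality \cite[Theorems 9.20 and 9.22]{GT} bounds $Z_n$ on compact subsets of $D$, uniformly in $n$. By the interior $W^{2,q}$ and Schauder estimates, a subsequence converges in $C^2_{\rm loc}(D)$. The limit solves \eqref{eq:bellman}.
\end{proof}

\subsection{Controls with prescribed statistics}
The controls that realize $H(c)$ depend on $c$. The next lemma combines them into one control.

\begin{lem}\label{lem:steer}
Let $\mu\in\mathcal P(M)$ and $j\in\R$ satisfy $H(c)+\mu(c)\ge-j$ for all $c\in C(M)$. Then for every neighborhood $\OO$ of $\mu$,
\[
\liminf_{t\to\infty}\frac1t\log\sup_{u\in\mathcal U}\PP_{x_0}\big[\tau_R>t,\ \ell_t(u)\in\OO\big]\ge-j .
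\]
\end{lem}
\begin{proof}
Choose a continuous $\psi:M\to\R^k$ and $\epsilon_0>0$ such that $\mu(\psi)=0$ and $\OO$ contains $\{\nu:|\nu(\psi)|<\epsilon_0\}$. Let $\epsilon>0$.

\medskip
{\bf Step 1: blocks.} Cover $\{z\in\R^k:|z|\le\|\psi\|\}$ by finitely many open balls with radius $\epsilon$ and centers $z_i$. Define $a_i\in[0,\infty]$ by
\[
-a_i=\limsup_{T\to\infty}\frac1T\log\sup_{u\in\mathcal U}\PP_m\big[\tau_{R_1}>T,\ |\ell_T(u)(\psi)-z_i|<\epsilon\big].
\]
For every $\xi\in\R^k$, splitting the expectation according to these balls gives
\[
-j\le H(\xi\cdot\psi)\le\max_i(-a_i-\xi\cdot z_i)+\epsilon|\xi| .
\]
Discard the indices with $a_i=\infty$. Then
\[
\sup_\xi\ \min_{p,\ |e|\le\epsilon}\Big[\sum p_ia_i+\xi\cdot\Big(\sum p_iz_i+e\Big)\Big]\le j,
\]
where $p$ ranges over probability vectors. By the minimax theorem, some $p$ satisfies $|\sum p_iz_i|\le\epsilon$ and $\sum p_ia_i\le j$.

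For each $i$ choose $T_i\ge1/\epsilon$ and $u^i\in\mathcal U$ such that
\begin{equation}\label{eq:block}
\PP_m\big[\tau_{R_1}>T_i,\ |\ell_{T_i}(u^i)(\psi)-z_i|<\epsilon\big]\ge e^{-(a_i+\epsilon)T_i}.
\end{equation}
Choose integers $n_i\ge1$, and put $\Theta=\sum n_iT_i$ and $N=\sum n_i$. We take $n_iT_i/\Theta$ so close to $p_i$ that
\begin{equation}\label{eq:round}
\Big|\sum n_iT_iz_i\Big|\le2\epsilon\Theta,\qquad \sum n_iT_ia_i\le(j+\epsilon)\Theta .
\end{equation}
Note that $N\le\epsilon\Theta$.

\medskip
{\bf Step 2: joining the blocks.} A block may end arbitrarily far from $K$, and we have no bound on the cost of steering back. We wait instead. Let $w$ be a measurable $1$-periodic path in $M$ with $\ell_1(w)=\mu$. Then $|\int_0^s\psi(w_r)\dd r|\le\|\psi\|$ for all $s$. A \emph{cycle of type $i$}, started from $|X|\ge R_1$, has three phases.
\begin{enumerate}
\item Use $w$ until $X\in K$. During this phase $|X|\ge R_1$.
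\item Use $y_*$ for one unit of time.
\item Use $u^i$ for time $T_i$, as a functional of the current position and the later increments of $B$.
\end{enumerate}
The cycle \emph{succeeds} if $|X|>R$ throughout phase 2, this phase ends in $\operatorname{supp}m$, and the event in \eqref{eq:block} occurs in phase 3. It then ends with $|X|>R_1$. If phase 1 never ends, we count this cycle and all later ones as successful. By \eqref{eq:minor} and the strong Markov property of $B$, the conditional probability of success is at least $\kappa e^{-(a_i+\epsilon)T_i}$.

A \emph{round} consists of $n_i$ cycles of type $i$ for each $i$. Let $u$ perform rounds one after another. After a failure we define it arbitrarily.

\medskip
{\bf Step 3: estimates.} Let $n=\lceil t/\Theta\rceil$. By \eqref{eq:round}, the first $n$ rounds all succeed with probability at least
\[
\exp\big(-n\Theta\,(j+2\epsilon+\epsilon|\log\kappa|)\big).
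\]
Each round lasts longer than $\Theta$, so on this event $\tau_R>t$, and at most $t/\Theta$ rounds are completed by time $t$. A completed round contributes at most $3\epsilon\Theta+2\|\psi\|N$ to $|\int_0^t\psi(u_s)\dd s|$. The unfinished round contributes at most $\|\psi\|(\Theta+2N)$. Hence
\[
|\ell_t(u)(\psi)|\le(3+2\|\psi\|)\epsilon+O(1/t).
\]
For small $\epsilon$ and large $t$ this gives $\ell_t(u)\in\OO$. Since $\kappa$ does not depend on $\epsilon$, the lemma follows on letting $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Fix $\delta_1\in(\delta',\delta)$.

\medskip
{\bf Case 1}: $\Lambda(c)+H(c)<-\delta_1$ for some $c\in C(M)$. By continuity we may take $c$ smooth. After adding a constant, $H(c)<0$ and $\Lambda(c)<-\delta_1$. Take $V$ from Lemma \ref{lem:bellman}, and let $U$ be the principal eigenfunction of $\LL^Y+c$. For large $|x|$,
\[
\LL(VU)\le\big(\Lambda(c)+|h|\,|\nabla U|/U\big)VU\le-\delta'VU .
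\]

{\bf Case 2}: $\Lambda(c)\ge-\delta_1-H(c)$ for all $c\in C(M)$. We show that this is impossible. The left side is convex, the right side is concave, and both are continuous. By the Hahn--Banach theorem there are a continuous linear functional $\mu$ and a number $j_1$ such that
\[
\Lambda(c)\ge\mu(c)-j_1\ge-\delta_1-H(c)\qquad\text{for all }c .
\]
Since $\Lambda(c)\le\max c$, scaling $c$ shows that $\mu(c)\le\max c$. So $\mu$ is a probability measure, and $I(\mu)\le j_1$. Lemma \ref{lem:steer} applies with $j=\delta_1-j_1$. Controls in $\mathcal U$ are independent of $\tilde Y$. Combining the lemma with \eqref{eq:DV}, we obtain for every neighborhood $\OO$ of $\mu$
\begin{equation}\label{eq:case2}
\liminf_{t\to\infty}\frac1t\log\sup_{u\in\mathcal U}\PP\big[\tau_R>t,\ \ell_t(u)\in\OO,\ \ell_t(\tilde Y)\in\OO\big]\ge-\delta_1 .
\end{equation}
If $\OO$ is the ball of radius $\eta/2$ about $\mu$, this contradicts \eqref{eq:hyp}.
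\end{proof}

\subsection{Special case 1: exact rearrangements}
The tolerance $\eta$ can be removed when the noise is able to imitate a small change of the driver.

\begin{assumption}\label{as:3}
There is a constant $L$ such that, for all $x,p\in\R^d$ and $y,z\in M$,
\[
|(f(x,y)-f(x,z))\cdot p|\le L\dist(y,z)\,|\sigma(x)^Tp| .
\]
\end{assumption}

This holds if $\sigma=\varepsilon\,\mathrm{Id}$ and $\nabla_yf$ is bounded. It holds if $f=A(y)x$ and $\sigma=\varepsilon(1+|x|^2)^{1/2}\mathrm{Id}$. It also holds for the degenerate noise $\sigma=\varepsilon\operatorname{diag}(x)$ when $f_i=x_iF_i(x,y)$ with $\nabla_yF$ bounded.

\begin{theorem}\label{thm:exact}
Under Assumptions \ref{as:1}, \ref{as:2} and \ref{as:3}, Theorem \ref{thm:main}(ii) and formula \eqref{eq:rate} remain true with $\eta=0$.
\end{theorem}
\begin{proof}
Since $S^{R,0}_t\le S_t^{R,\eta}$, it suffices to show that \eqref{eq:case2} contradicts \eqref{eq:hyp} with $\eta=0$. Let $\epsilon\in(0,1)$. Partition $M$ into Borel cells $E_1,\dots,E_k$ with diameter at most $\epsilon$ and $\mu$-null boundaries. Choose $\OO$ so that $|\nu(E_i)-\nu'(E_i)|\le2^{-k}\epsilon$ for all $\nu,\nu'\in\OO$ and all $i$. For large $t$, choose $u\in\mathcal U$ such that the event $G$ in \eqref{eq:case2} has $\PP(G)\ge e^{-(\delta_1+\epsilon)t}$.

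We turn $u$ into an exact rearrangement $u'$. Let \emph{tape $i$} be the path $\tilde Y|_{[0,t]}$ with the time spent outside $E_i$ deleted. It has length $b_i=t\,\ell_t(\tilde Y)(E_i)$. When $u_s\in E_i$, the control $u'$ plays tape $i$ from where it last stopped. If that tape is exhausted, $u'$ plays the unexhausted tape with the least index. This rule is nonanticipating. Every tape is played exactly once by time $t$, so $\ell_t(u')=\ell_t(\tilde Y)$.

Number the tapes in order of exhaustion. Let $a_i=t\,\ell_t(u)(E_i)$, and let $e_i$ be the time during which $u_s\in E_i$ and tape $i$ is exhausted. Tape $i$ substitutes only for earlier tapes, so $b_i\le a_i-e_i+\sum_{l<i}e_l$. By induction,
\[
\sum_i e_i\le2^k\max_i|a_i-b_i|\le\epsilon t\qquad\text{on }G .
\]
Apart from this much time, $u_s$ and $u'_s$ lie in the same cell for almost every $s$. By Assumption \ref{as:3}, the process
\[
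\theta_s=\sigma(X_s)^{-1}\big(f(X_s,u_s)-f(X_s,u'_s)\big)
\]
is bounded, and $\int_0^t|\theta_s|^2\dd s\le C\epsilon t$ on $G$. Here $C$ depends only on $L$ and $M$.

Define $\mathbb Q$ by the density $\exp(-\int_0^t\theta\cdot\mathrm{d}B-\frac12\int_0^t|\theta|^2\dd s)$. Under $\mathbb Q$ the law of $\tilde Y$ is unchanged, and $X$ is driven by $u'$ and the Brownian motion $B+\int\theta\dd s$. For small $\epsilon$ and large $t$, the exponential martingale inequality gives
\[
\PP\Big[G,\ \int_0^t\theta\cdot\mathrm{d}B>\epsilon^{1/4}t\Big]\le\exp\Big(-\frac{t}{2C\epsilon^{1/2}}\Big)\le\frac12\PP(G).
\]
Hence
\[
S_t^{R,0}(x_0,y_0)\ge\mathbb Q(G)\ge\tfrac12\exp\big(-(\delta_1+\epsilon+\epsilon^{1/4}+C\epsilon)t\big).
\]
For small $\epsilon$ this contradicts \eqref{eq:hyp}.
\end{proof}

\subsection{Special case 2: existence without a rate}
If the rate is of no interest, the dynamics of the driver drop out of the criterion.

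\begin{cor}\label{cor:pi}
Under Assumptions \ref{as:1} and \ref{as:2}, the following are equivalent.
\begin{enumerate}
\item[(a)] There is a product Lyapunov function.
\item[(b)] Inequality \eqref{eq:Vc} holds for some $R$, some $V\ge1$ in $C^2$, and some $c\in C(M)$ with $\pi(c)<0$.
\item[(c)] For some $R,\eta>0$ and some $|x_0|>R$,
\[
\liminf_{t\to\infty}\frac1t\log\sup_{u\in\mathcal U}\PP_{x_0}\big[\tau_R>t,\ \mathsf d(\ell_t(u),\pi)\le\eta\big]<0 .
\]
\end{enumerate}
\end{cor}
\begin{proof}
Lemma \ref{lem:sep} gives (a)$\Rightarrow$(b), and \eqref{eq:super} gives (b)$\Rightarrow$(c). Assume (c). Then the conclusion of Lemma \ref{lem:steer} fails for $\mu=\pi$ and $j=0$, so $H(c)+\pi(c)<0$ for some $c$. After adding a constant, both terms are negative, and Lemma \ref{lem:bellman} gives (b).

The implication (b)$\Rightarrow$(a) is the method of \cite{CJL}, and we recall the argument. Increase $c$ slightly to make it smooth, and solve $\LL^Y\chi=\pi(c)-c$. For $\alpha\in(0,1)$, concavity gives $\LL^X_yV^\alpha\le\alpha cV^\alpha$. Also $(\LL^Y+\alpha c)(1+\alpha\chi)=\alpha\pi(c)+O(\alpha^2)$. So $V^\alpha(1+\alpha\chi)$ is a Lyapunov function for small $\alpha$.
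\end{proof}

Thus, if the product form fails for one driver, it fails for every driver with the same invariant measure, however fast that driver mixes.

\section{Finite sums of products}\label{sec:sum}

We call $\sum_{i=1}^kV_i(x)U_i(y)$ a \emph{sum of $k$ products} if all factors are $C^2$, $V_i\ge1$ and $U_i>0$. Assumption \ref{as:2} is not needed in this section.

\subsection{A universal family of prefactors}
\begin{theorem}\label{thm:sum}
Let $0<\delta'<\delta$ and $L>0$. There are an integer $k$ and smooth functions $U_1,\dots,U_k>0$ on $M$, depending only on $\LL^Y$, $L$, $\delta$ and $\delta'$, with the following property. Suppose that a system \eqref{eq:gen}, in any dimension $d$, satisfies Assumptions \ref{as:1} and \ref{as:3} and has a Lyapunov function $W$ with rate $\delta$. Then it has a Lyapunov function $\sum_{i=1}^kV_i(x)U_i(y)$ with rate $\delta'$. If $W$ tends to infinity, so does every $V_i$.
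\end{theorem}

We average a fractional power of $W$ against a kernel of finite rank. Taking the power creates negative gradient terms, and these absorb the errors caused by averaging.

\begin{proof}
Fix $\alpha\in(\delta'/\delta,1)$. Put $\beta=2(1-\alpha)/\alpha$ and $\epsilon=(\alpha\delta-\delta')/4$.

\medskip
{\bf Step 1: the kernel.} Let $P_s$ be the semigroup of $\tilde Y$. Its density $p_s(y,z)$ with respect to the volume $\mathrm{d}z$ is smooth and positive. On a compact manifold, $|\nabla P_r\phi|^2\le CP_r|\nabla\phi|^2$ for $r\le1$ \cite[Section 2.3]{Wang}. Therefore, for $s\le1$,
\[
P_s\phi^2-(P_s\phi)^2=\int_0^sP_r|\nabla P_{s-r}\phi|^2\dd r\le CsP_s|\nabla\phi|^2 .
\]
Write $\rho=\dist(y,z)$. Using $\phi(z)^2\le2P_s\phi(y)^2+2(\phi(z)-P_s\phi(y))^2$, we obtain
\[
\int p_s\,\rho^2\phi^2\dd z\le2\Big(\int p_s\,\rho^2\dd z\Big)\int p_s\,\phi^2\dd z+2Cs\,(\operatorname{diam}M)^2\int p_s|\nabla\phi|^2\dd z .
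\]
Both coefficients on the right tend to zero as $s\to0$, uniformly in $y$. Fix $s$ such that for all $y$ and all $\phi\in C^2(M)$
\begin{equation}\label{eq:unc}
\frac{L^2}{\beta}\int p_s\,\rho^2\phi^2\dd z\le\int p_s\Big(\frac\epsilon2\phi^2+\frac\beta4|\nabla\phi|^2\Big)\dd z .
\end{equation}

Riemann sums for $p_s(y,z)=\int p_{s/2}(y,\xi)p_{s/2}(\xi,z)\dd\xi$ converge in $C^2(M\times M)$. Each has the form $\Gamma(y,z)=\sum_{i=1}^kU_i(y)q_i(z)$, with $U_i,q_i$ smooth and positive and $\int q_i\dd z=1$. By the Kolmogorov equations, $\LL^Y_yp_s=(\LL^Y_z)^*p_s$, where the subscript indicates the variable acted on. So we can choose $\Gamma$ with
\begin{equation}\label{eq:Gamma}
2^{-1/2}p_s\le\Gamma\le2^{1/2}p_s,\qquad |\LL_y^Y\Gamma-(\LL^Y_z)^*\Gamma|\le\epsilon\Gamma .
\end{equation}
All choices so far depend only on $\LL^Y,L,\delta,\delta'$.

\medskip
{\bf Step 2: a power of $W$.} Normalize $W\ge1$ and let $\phi=W^{\alpha/2}$. At a point $(x,z)$ with $|x|$ large, the chain rule gives
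\[
\LL\phi^2\le-\alpha\delta\phi^2-\beta\big(|\sigma^T\nabla_x\phi|^2+|\nabla_z\phi|^2\big).
\]
For any $y\in M$, Young's inequality and Assumption \ref{as:3} give
\begin{align*}
|h\cdot\nabla_z\phi^2|&\le\tfrac\beta2|\nabla_z\phi|^2+2\beta^{-1}|h|^2\phi^2,\\
|(\LL^X_y-\LL^X_z)\phi^2|&\le\beta|\sigma^T\nabla_x\phi|^2+L^2\beta^{-1}\rho^2\phi^2 .
\end{align*}
Hence, for large $|x|$ and all $y,z$,
\begin{equation}\label{eq:twopoint}
(\LL^X_y+\LL^Y_z)\phi^2(x,z)\le\big(-\alpha\delta+\epsilon+L^2\beta^{-1}\rho^2\big)\phi^2-\tfrac\beta2|\nabla_z\phi|^2 .
\end{equation}

\medskip
{\bf Step 3: averaging.} Define
\[
\widetilde W(x,y)=\int\Gamma(y,z)\phi^2(x,z)\dd z=\sum_{i=1}^kV_i(x)U_i(y),\qquad V_i(x)=\int q_i(z)W(x,z)^\alpha\dd z .
\]
Then $V_i\ge1$, and $V_i\to\infty$ if $W\to\infty$. By \eqref{eq:Gamma} and integration by parts,
\[
(\LL^X_y+\LL^Y)\widetilde W\le\int\Gamma\,(\LL^X_y+\LL^Y_z)\phi^2\dd z+\epsilon\widetilde W .
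\]
By \eqref{eq:unc} and \eqref{eq:Gamma},
\[
\frac{L^2}{\beta}\int\Gamma\rho^2\phi^2\dd z\le\int\Gamma\Big(\epsilon\phi^2+\frac\beta2|\nabla_z\phi|^2\Big)\dd z .
\]
Together with \eqref{eq:twopoint}, these give $(\LL^X_y+\LL^Y)\widetilde W\le(-\alpha\delta+3\epsilon)\widetilde W$ for large $|x|$. Finally $|\nabla_y\widetilde W|\le C\widetilde W$, so the feedback term is at most $\epsilon\widetilde W$ for large $|x|$. Thus $\LL\widetilde W\le-\delta'\widetilde W$ there.
\end{proof}

\subsection{The number of terms is unbounded}
The number $k$ in Theorem \ref{thm:sum} must depend on the rates, even when $d=1$.

\begin{theorem}\label{thm:rank}
Let $Y$ be a standard Brownian motion on $M=\R/2\pi\mathbb Z$. There is a family of bounded smooth drifts $f_\gamma$, $\gamma>0$, with $|\partial_yf_\gamma|\le1$, such that the scalar equation $\mathrm{d}X_t=f_\gamma(X_t,Y_t)\dd t+\mathrm{d}B_t$ has the following properties. For every $\gamma>0$, some finite sum of products is a Lyapunov function. The least number of terms in such a sum tends to infinity as $\gamma\to0$.
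\end{theorem}
\begin{proof}
Consider the trigonometric polynomials with mean zero and Lipschitz constant at most $1$. Let $\mathcal B$ be a countable, uniformly dense subset of them. List the elements of $\mathcal B$ in a sequence, each infinitely often. Define a smooth function $b(x,y)$ for $x\ge0$ as follows. It equals the $n$th term on an $x$-interval of length $n$, and it passes to the next term by convex interpolation over a further interval of length $n$. We arrange that $\partial_xb$ and $\partial_x^2b$ tend to zero uniformly. Let
\[
f_\gamma(x,y)=\varrho(x)\,\big(b(|x|,y)-\gamma\big),
\]
where $\varrho$ is smooth and odd, $|\varrho|\le1$, $\varrho=0$ near $0$, and $\varrho=1$ on $[1,\infty)$.

\medskip
{\bf Step 1: existence.} Let $\chi(x,\cdot)$ be the mean zero solution of $\frac12\partial_y^2\chi=-b(x,\cdot)$. The function $w=|x|+\chi(|x|,y)$ has bounded gradient for $|x|\ge1$, and $\LL w=-\gamma+o(1)$ as $|x|\to\infty$. For small $\alpha>0$, the function $e^{\alpha w}$, modified near $x=0$, is a Lyapunov function. Theorem \ref{thm:sum} turns it into a finite sum of products.

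\medskip
{\bf Step 2: an obstruction.} We claim that $W=\sum_{i=1}^kV_iU_i$ cannot be a Lyapunov function if there are $b_*\in\mathcal B$ and a smooth $\psi>0$ with
\begin{equation}\label{eq:obstr}
\int\psi''U_i\dd y=0,\qquad e_i:=\int\psi\,(b_*-\gamma)U_i\dd y\ge0,\qquad i=1,\dots,k .
\end{equation}
Suppose that $\LL W\le-\delta W$ for $x>R$, where $R\ge1$. The function $\underline W(x)=\min_yW(x,y)$ is comparable to $\sum V_i(x)$. It is also nondecreasing on $(R,\infty)$. Indeed, from $x'>x>R$ the drift inequality forces $X$ to reach $x$ almost surely, and $W$ is a supermartingale until then.

Take an interval $[r,r+l]$, with $r>R$ and $l\ge2$, on which $b=b_*$. Put $a_i=\int\psi U_i\dd y>0$. Integrating the drift inequality against $\psi$ gives
\[
\sum_i\big(\tfrac12a_iV_i''+e_iV_i'\big)\le-\delta\sum_ia_iV_i\qquad\text{on }[r,r+l].
\]
Let $\varrho_0$ be a fixed smooth function with values in $[0,1]$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Multiply by $\zeta(x)=\varrho_0(x-r)(1-(x-r)/l)^3$ and integrate by parts. On $[r+1,r+l]$ we have $\frac12a_i\zeta''-e_i\zeta'\ge0$. Therefore
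\[
\delta\int_{r+1}^{r+l}\zeta\sum_ia_iV_i\dd x\le C\int_r^{r+1}\sum_iV_i\dd x,
\]
with $C$ independent of $r$ and $l$. By monotonicity, $l\,\underline W(r+1)\le C'\,\underline W(r+1)$, again with $C'$ independent of $r$ and $l$. Since $l$ can be arbitrarily large, the claim follows.

\medskip
{\bf Step 3: compactness.} Suppose that sums of $k$ products, with prefactors $U^n_i$, are Lyapunov functions along a sequence $\gamma_n\to0$. Let $\nu_i^n$ be the probability measure proportional to $U_i^n\dd y$. The mean zero trigonometric polynomials of degree at most $k$ form a space of dimension $2k$. So one of them, $\phi_n$, satisfies $\|\phi_n\|=1$ and $\nu_i^n(\phi_n'')=0$ for all $i$. Along a subsequence, $\nu^n_i\to\nu_i$ weakly and $\phi_n\to\phi$ uniformly, with $\phi$ nonconstant.

The functions $(1+\theta\phi)^{-1}$, $0<\theta<1$, are linearly independent, because the range of $\phi$ is an interval. Choose $\theta$ so that $(1+\theta\phi)^{-1}\mathrm{d}y$ is not in the span of $\nu_1,\dots,\nu_k$, and put $\psi=1+\theta\phi$. Then the convex hull of the positive measures $\psi\nu_i$ does not meet the line $\R\dd y$. By separation, there is a continuous $b_*$ with $\int b_*\dd y=0$ and $\nu_i(\psi b_*)>0$ for all $i$. After approximation and scaling, we may take $b_*\in\mathcal B$. For large $n$, \eqref{eq:obstr} holds with $\gamma_n$, $U_i^n$ and $1+\theta\phi_n$. This contradicts Step 2.
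\end{proof}

These systems are elliptic and have Lyapunov functions that tend to infinity, so they are geometrically ergodic \cite{MT}.

\section{Examples}\label{sec:ex}

In both examples $M=\R/2\pi\mathbb Z$, the measure $\pi$ is uniform, and $h=0$.

\subsection{A damped planar oscillator}
The product form can fail for a linear equation all of whose frozen systems are stable. Let $\omega>1$ and $\gamma,\varepsilon>0$, and consider
\begin{equation}\label{eq:osc}
\mathrm{d}X_t=\begin{pmatrix}\cos Y_t-\gamma&\sin Y_t-\omega\\ \sin Y_t+\omega&-\cos Y_t-\gamma\end{pmatrix}X_t\dd t+\mathrm{d}B_t,\qquad \mathrm{d}Y_t=\varepsilon\dd B^y_t .
\end{equation}
For every $y$, the matrix has eigenvalues $-\gamma\pm i\sqrt{\omega^2-1}$.

\begin{cor}
For every $\varepsilon>0$, equation \eqref{eq:osc} has a Lyapunov function if $\gamma>1/\omega$. It has a product Lyapunov function if and only if $\gamma>1$.
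\end{cor}
\begin{proof}
Let $\psi=2\arg x-y$. The drift of $X$ changes $\log|x|$ at rate $\cos\psi-\gamma$ and $\psi$ at rate $2\omega-2\sin\psi$. Put $\chi(\psi)=\operatorname{Re}\big[e^{i\psi}/(\varepsilon^2/2-2i\omega)\big]$. Then $2\omega\chi'+\frac12\varepsilon^2\chi''=-\cos\psi$ and $|\chi'|\le1/(2\omega)$. So $w=\log|x|+\chi(\psi)$ satisfies
\[
\LL w=-\gamma-2\chi'(\psi)\sin\psi+O(|x|^{-2})\le-\gamma+1/\omega+O(|x|^{-2}).
\]
Its gradient is bounded for $|x|\ge1$. Hence $e^{\alpha w}$, modified near $x=0$, is a Lyapunov function for small $\alpha$ when $\gamma>1/\omega$.

If $\gamma>1$, then $1+|x|^2$ is a product Lyapunov function. Let $\gamma\le1$ and $|x_0|>R$. Put $\vartheta_s=\omega s+\arg x_0$ and use the control $u_s=2\vartheta_s$, for which $\ell_t(u)\to\pi$. The process $Z_s=X_s\cdot(\cos\vartheta_s,\sin\vartheta_s)$ starts at $|x_0|$, has drift $(1-\gamma)Z_s$, and has unit noise. While positive, it dominates a Brownian motion, so $\PP[\tau_R>t]\ge ct^{-1/2}$ for large $t$. Condition (c) of Corollary \ref{cor:pi} fails.
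\end{proof}

For large $\omega$, the product form thus requires at least $\omega$ times as much damping as stability does.

\subsection{Degenerate noise}
The invertibility of $\sigma$ cannot be dropped from Theorem \ref{thm:main}(ii). Let $Y$ be a standard Brownian motion on $M$, and take
\[
\sigma=0,\qquad f(x,y)=\big((\cos y-\tfrac12)x_1,\ (-\cos y-\tfrac12)x_2\big).
\]
For every control, $|X_t|\le|x|\exp(t|\ell_t(u)(\cos)|-t/2)$. If $\eta\le1/8$ and $t$ is large, the event in \eqref{eq:S} forces $|\ell_t(\tilde Y)(\cos)|\ge1/4$. This has exponentially small probability, so \eqref{eq:hyp} holds.

Suppose that a product Lyapunov function exists, and take $c$ from Lemma \ref{lem:sep}. Let $u$ sweep the arc $\{\cos y\ge0\}$ periodically at constant speed. The mean of $\cos y$ on this arc exceeds $1/2$. A solution starting far out on the first axis therefore never enters the ball of radius $R$, and \eqref{eq:super} shows that $c$ has nonnegative mean on the arc. The second axis gives the same conclusion for the opposite arc. Hence $\pi(c)\ge0$, a contradiction. Without noise, the two unstable directions cannot be joined as in Lemma \ref{lem:steer}.

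\section{Conclusion}

For a compact elliptic driver and nondegenerate driven noise in dimension at least two, a product Lyapunov function certifies exactly the stability that survives approximate rearrangement of the driving path. One destabilizing control with the statistics $\pi$ therefore rules out every choice of $V$ and $U$. When stability depends on the order of the driver's states, the Lipschitz condition guarantees that finitely many products suffice, although no number fixed in advance does.

Compactness of the driver is used in the duality argument and in the construction of the kernel. Our results therefore do not cover drivers on $\R^{d_2}$, such as the energy cascade model in \cite{CJL}. We also leave open the growth rate of the number of terms in Theorem \ref{thm:rank}.

\end{document}
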